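# A Constant Reduction Factor for the Quartic Exterior Penalty Algorithm on Gaussian Simplicial Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exterior penalty algorithm of Al-Sultan and Murty finds the nearest point in a simplicial cone. It repeatedly multiplies the parameter of a quartic penalty by a factor $\rho<1$ and takes one full Newton step. For a gradient tolerance $\hat\epsilon$ and a target parameter $\hat\mu$, their convergence theorem uses $1-\rho=O(\min\{\hat\epsilon,\hat\mu\})$. We show that, for every fixed problem, order $\min\{\hat\epsilon^{1/2},\hat\mu^{1/6}\}$ suffices. Our main result concerns cones generated by $n$ independent Gaussian vectors in $\mathbf R^n$, with a polynomially large initial parameter. There $\rho$ can be an absolute constant: with probability tending to one, the algorithm reaches every relative accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ Newton steps.

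**Key words:** Nearest point problem, exterior penalty method, Newton step, random cones, iteration complexity.

## 1 Introduction

Let $Q$ be a nonsingular matrix of order $n$ and let $q\in\mathbf R^n$. The point of $\mathbf K=\{Q\lambda:\lambda\ge0\}$ nearest to $q$ is $Q\lambda^*$, where $\lambda^*$ minimizes $\|q-Q\lambda\|$ over $\lambda\ge 0$. Al-Sultan and Murty [2] compute it using

$$f(\lambda,\mu)=\|q-Q\lambda\|^2+\frac1\mu\sum_j(\max\{0,-\lambda_j\})^4. \tag{1}$$

Starting at $Q^{-1}q$, they alternate a reduction $\mu\leftarrow\rho\mu$ with one full Newton step. Their theorem gives a factor $\rho^*$ that keeps $\|\nabla f\|\le\hat\epsilon$ until $\mu$ reaches $\hat\mu$. It satisfies $1-\rho^*=O(\min\{\hat\epsilon,\sigma_1^2\hat\mu\})$, where $\sigma_1$ is the least eigenvalue of $Q^TQ$. For a normalized Gaussian matrix $\sigma_1$ has order $n^{-2}$, so the resulting bound on the number of steps has order at least $n^4/\hat\mu$. Yet their experiments on random cones took about 70 steps for all the tested dimensions, from 10 to 100.

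Other results do not close this gap. Asymptotic analyses of penalty methods such as [9] are local. Worst-case bounds for path following grow as a power of $n$. The power is $\sqrt n$ for interior methods [10] and $n^{1/3}$ when $Q^TQ$ is an M-matrix [13], and the noninterior bound of [4] also involves the extreme eigenvalues. The global convergence theorem for the semismooth Newton method in [3] assumes $\|Q^TQ-I\|<1/2$, which excludes square Gaussian matrices. State evolution [5] describes iterative methods on Gaussian data, but we know of no application of it to this algorithm.

We prove two theorems about the algorithm of [2], changing only the choice of $\rho$ and of the initial parameter $\mu_0$. Theorem 1 holds for every cone and gives the conclusion of [2] with $1-\rho$ of order $\min\{\hat\epsilon^{1/2},\hat\mu^{1/6}\}$. Theorem 2 is the main result. For Gaussian $Q$ and a polynomially large $\mu_0$, an absolute constant $\rho$ works with probability tending to one, and $O(\log(n/\varepsilon))$ steps give relative accuracy $\varepsilon$. We know of no earlier reduction factor for this algorithm that is independent of both the dimension and the accuracy.

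The probabilistic tools are borrowed. They are invariance under sign changes of the generators [1, 14], comparison with problems in which columns are left out [8], and net arguments [11, 12].

Products, powers and inequalities of vectors are coordinatewise, and $v^\pm=\max\{0,\pm v\}$. A superscript $k$ or $l$ numbers the iterations. For an index set $W$, put $\delta(W)=\#W/n$, and let $v_W$ be $v$ with its entries outside $W$ set to zero. We use the same notation for a diagonal matrix $D$, whose entries are written $D_j$. The submatrix of columns of $Q$ indexed by $W$ is $Q_W$. Besides the Euclidean and operator norms $\|\cdot\|$, we use

$$|v|=\|v\|/\sqrt n,\qquad \langle v,w\rangle=v^Tw/n,\qquad |v|_H^2=\langle v,Hv\rangle .$$

For a single coordinate, $|v_j|$ is the absolute value.

## 2 The Algorithm When K Is an Arbitrary Simplicial Cone

Put $M=Q^TQ$, $b=Q^Tq$ and $t=2/\mu$. With $u=\lambda^-$, the gradient of (1) is $2(M\lambda-b-tu^3)$. The Hessian is $2(M+D)$, where $D=3t\,\mathrm{diag}(u^2)$.

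The minimizers $\bar\lambda=\bar\lambda(t)$ form the *exterior path*, which tends to $\lambda^*$ as $t\to\infty$ [2]. Write

$$\bar u=\bar\lambda^-,\qquad \bar s=M\bar\lambda-b=t\bar u^3,\qquad \bar D=3t\,\mathrm{diag}(\bar u^2).$$

Comparison with $\lambda=0$ gives $|q-Q\bar\lambda|\le|q|$. Together with Jensen's inequality this yields

$$|\bar s|\le\|Q\|\,|q|,\qquad |\bar u|\le(|\bar s|/t)^{1/3}. \tag{2}$$

### The Algorithm

**Initialization.** Choose $\mu_0>0$ and $\rho\in(0,1)$. Set $\lambda^0=Q^{-1}q$.

**General step.** Set $\mu_k=\rho\mu_{k-1}$. Obtain $\lambda^k$ by one full Newton step for $f(\cdot,\mu_k)$ from $\lambda^{k-1}$.

We write $t_k=2/\mu_k$, $\bar\lambda^k=\bar\lambda(t_k)$, $u^k=(\lambda^k)^-$, $s^k=M\lambda^k-b$ and $e^k=\lambda^k-\bar\lambda^k$.

### Convergence Results

**Lemma 1:** Fix $t$. Let $\lambda'$ be the Newton iterate from $\lambda$, and let $e=\lambda-\bar\lambda$. Then

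$$M\lambda'-b=-2tu^3-D\lambda'\le t((\lambda')^-)^3,\qquad (M+D)(\lambda'-\bar\lambda)=-B, \tag{3}$$

where $0\le B_j\le t(3u_je_j^2+|e_j|^3)$. The vector $B$ has the two expressions

$$B=\Phi+D\bar\lambda^+,\qquad \Phi=t(u-\bar u)^2(2u+\bar u), \tag{4}$$

$$B=\zeta-\tfrac23De,\qquad \zeta=t(u^2-\bar u^2)\bar\lambda=\tfrac13D\bar\lambda+\bar s. \tag{5}$$

**Proof:** Newton's equation replaces the convex function $t(x^-)^3$ by its tangent $-2tu_j^3-D_jx$ at $\lambda_j$. This gives (3) with $B=t\bar u^3+2tu^3+D\bar\lambda$, the gap between the function and its tangent at $\bar\lambda$. Taylor's formula bounds the gap, and expanding verifies (4) and (5). ∎

**Theorem 1:** Let $q\neq0$, $\kappa=\|M\|/\sigma_1$, $\Lambda=n\|Q\|\|q\|$ and $U_k=(\Lambda/t_k)^{1/3}$. Suppose that

$$\ell=\log\frac1\rho\le\frac1{100}\min\left\{\frac1{\sqrt\kappa},\ \Big(\frac{\hat\epsilon}{\kappa\Lambda}\Big)^{1/2},\ \frac{\sigma_1^{1/2}\hat\mu^{1/6}}{\kappa\Lambda^{1/3}}\right\}.$$

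Take $\mu_0>\hat\mu$ so large that $\|\nabla f(\lambda^0,\mu_0)\|\le\min\{\hat\epsilon,\sigma_1\ell\sqrt\kappa\,U_0\}$. Then, up to and including the first $k$ with $\mu_k\le\hat\mu$,

$$\|\nabla f(\lambda^k,\mu_k)\|\le\hat\epsilon,\qquad \|\lambda^k-\lambda^*\|\le4\sqrt\kappa\,U_k .$$

**Proof:** For every diagonal $D\ge0$ we have $\|(M+D)^{-1}M\|\le\sqrt\kappa$. Hence both $(M+D)^{-1}D$ and $(M+D)^{-1}(\sigma_1I+D)$ have norm at most $3\sqrt\kappa$. By (2), the velocity

$$\frac{d\bar\lambda}{d\log t}=\tfrac13(M+\bar D)^{-1}\bar D\bar u$$

has norm at most $\sqrt\kappa(\Lambda/t)^{1/3}$. Integration gives $\|\bar\lambda^k-\lambda^*\|\le3\sqrt\kappa\,U_k$.

Put $w=(\sigma_1/t_k)^{1/2}$. If $\|e\|\le w$ in Lemma 1, then $B_j\le2(\sigma_1+D_j)e_j^2/w$. Thus $\|\lambda'-\bar\lambda\|\le6\sqrt\kappa\|e\|^2/w$.

We claim that $\|e^k\|\le\ell\sqrt\kappa\,U_k$. Strong convexity gives this for $k=0$. If it holds for $k-1$, then $\|\lambda^{k-1}-\bar\lambda^k\|\le3\ell\sqrt\kappa\,U_k$. The third bound on $\ell$ gives $54\kappa\ell U_k\le w$, so the claim holds for $k$.

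Finally, $z=\lambda^k-\lambda^{k-1}$ satisfies $\|z\|\le4\ell\sqrt\kappa\,U_k\le U_k$, and $u_j^{k-1}\le2U_k$. Taylor's formula gives

$$\|\nabla f(\lambda^k,\mu_k)\|\le14t_kU_k\|z\|^2\le224\kappa\Lambda\ell^2\le\hat\epsilon.\qquad∎$$

## 3 The Algorithm When K Is a Gaussian Simplicial Cone

From now on the entries of $Q$ are independent $N(0,1/n)$ variables, $q$ is fixed with $|q|=1$, and $\mu_0=n^5$. The normalization of $q$ loses nothing, since scaling $q$ by $x$ and $\mu$ by $x^2$ scales all iterates by $x$. Put $\beta=1-\rho$.

The letters $C,c$ denote positive absolute constants. A small threshold $\tau\in(0,\frac12)$ will be fixed at the end, and $A$ denotes a quantity between $1$ and $C\tau^{-C}$. The values of $C,c,A$ may change from line to line, and $n$ is large.

We use the following standard facts [6, 7, 12].

- **(G1)** $P(\chi_m^2\le x^2m)\le(\sqrt{\mathrm e}\,x)^m$.
- **(G2)** For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt N$ with probability at least $1-2\exp(-x^2/2)$.
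- **(G3)** If $g\sim N(0,I/n)$ and $0\preceq \Pi\preceq I$, then $P(|g^T\Pi g-\mathrm{tr}\,\Pi/n|>x)\le2\exp(-cn\min\{x,x^2\})$.
- **(G4)** A uniform unit vector $z$ in dimension at least $n/3$ satisfies $P(\|z_W\|>C\sqrt{\delta(W)}+x)\le2\exp(-cnx^2)$.
- **(G5)** The least singular value of $Q$ exceeds $n^{-1.1}$ with probability tending to one.

In union bounds we use two counts. There are at most $(\mathrm e/\delta)^{\delta n}$ sets with $\delta(W)=\delta$. The unit sphere of $\mathbf R^m$ has an $x$-net of size at most $(3/x)^m$ for $x\le1$.

### Properties of the Matrix

**Lemma 2:** With probability $1-O(n^{-2})$ we have $\|Q\|\le3$, and the following hold for all $v$ and $W$.

(a) If $\delta(W)\ge1/12$, then $|v|\le C(|Qv|+|v_W|)$.

(b) If $\delta(W)\ge1/12$ and $v_W=0$, then $|q-Qv|\ge c$.

(c) If $n^{-1/4}\le x\le1$ and $\delta(W)\le x^2$, then $|v_W|^2\le C(x|v|^2+x^{-2}|Qv|^2)$.

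**Proof:** The norm bound follows from (G2).

(a) Take $x$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor11n/12\rfloor$. By (G1), the probability that some net point has $\|Qv\|\le4x$ is at most $(Cx^{1/12})^n$. For a small constant $x$, we therefore have $\|Qv\|\ge x\|v\|$ on all these subspaces. Apply this to $v-v_W$.

(b) If $\#W=\lceil n/12\rceil$, the range of $Q_{W^c}$ is a uniform subspace of codimension $\#W$. By (G1) and (G2), its distance from $q$ is below $c\sqrt n$ with probability at most $4^{-n}$ when $c$ is small. Sum over $W$.

(c) We may assume $x\le1/3$. Let $m=\lceil xn\rceil$. By (G2) applied to $n-m$ columns, the $n-m$ largest singular values of $Q$ are at least $x/4$. So $v=v'+v''$, where $|v''|\le4|Qv|/x$ and $v'$ is the projection of $v$ on the span of the other $m$ right singular vectors.

That span is distributed as the range of an $n\times m$ standard Gaussian matrix. By (G2), this matrix has least singular value at least $c\sqrt n$. Also, all its submatrices with at most $m^2/n$ rows have norm at most $C\sqrt m$, since there are only $\exp(Cm)$ of them. Thus $|v'_W|^2\le Cx|v|^2$. The failure probabilities, summed over $m$, total at most $\exp(-c\sqrt n)$. ∎

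We often use (a) in the following form:

$$M+D\succeq c\min\{1,x\}I\quad\text{if $D\ge0$ has at least $n/12$ entries $\ge x$.} \tag{6}$$

### Properties of the Exterior Path

For a point of the path, put

$$a_j=|\bar\lambda_j|+\bar s_j,\qquad \omega=|\bar\lambda|,\qquad \gamma=t\omega^2 .$$

Part (d) of the next lemma says that a small set of coordinates sees $M$ as nearly a multiple of the identity, provided the other coordinates satisfy the linearized path equations.

**Lemma 3:** For each fixed $t>0$, the following hold with probability $1-O(n^{-2})$.

(a) At least $n/4$ indices have $\bar\lambda_j<0$ and $a_j\ge c$. If $t\ge\tau$, these indices have $\bar s_j\ge1/A$ and $\bar D_j\ge1/A$.

(b) If $t\le1$, then $\gamma\le C\sqrt t$, at least $n/4$ indices have $\bar\lambda_j\le-c\omega$, and
$$\delta(\{j:|\bar\lambda_j|>K\omega\})\le C\exp(-cK^2)\quad\text{for all }K>0 .$$

(c) If $t\ge\tau$, then $|\bar\lambda_W|\le A\delta(W)^{1/3}$ for all $W$, and $\delta(\{j:a_j\le x\})\le Ax^{1/3}$ for all $x>0$.

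(d) If $t\ge\tau$, then for every $W$ with $\delta(W)\le1/A$ there is $R\in[1/A,1]$ such that, for all $e$,
$$|(Re-Me)_W|\le A\big|\big((I+\bar D)^{-1}(M+\bar D)e\big)_{W^c}\big|+A\delta(W)^{1/72}|e| .$$

**Proof:** *Reduction to a symmetric problem.* For an index set $J$, let $\lambda^J$ minimize

$$\tfrac12\|q-Q\lambda\|^2+\tfrac t4\sum_{j\in J}\lambda_j^4. \tag{7}$$

Almost surely $\lambda^J$ has no zero entry. Indeed, $\lambda_j^J=0$ would make column $j$ orthogonal to the nonzero residual of the problem without that column. Changing the sign of column $j$ changes only the sign of $\lambda^J_j$. Hence exactly one of the $2^n$ sign changes of the columns makes $\lambda^J$ negative on $J$ and positive elsewhere. That sign pattern occurs exactly when $J=\{j:\bar\lambda_j<0\}$, and then $\bar\lambda=\lambda^J$.

Read the assertions for $\lambda^J$, with "$\bar\lambda_j<0$" replaced by "$j\in J$", and with $\bar u_j$ replaced by $|\lambda^J_j|$ on $J$ and by $0$ elsewhere. They are then invariant under sign changes of the columns. Their failure probability for $\bar\lambda$ is therefore the average over $J$ of their failure probabilities for $\lambda^J$. It suffices to treat a fixed $J$ with $1/3\le\delta(J)\le2/3$. We write $\lambda=\lambda^J$ and $r=q-Q\lambda$, and work on the event of Lemma 2.

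*Leaving columns out.* For a nonempty $W$, put $\delta=\delta(W)$. Let $\lambda^\circ$ minimize (7) subject to $\lambda_W=0$. Put

$$r^\circ=q-Q\lambda^\circ,\qquad y=(Q^Tr^\circ)_W,\qquad v=\lambda-\lambda^\circ.$$

Given the other columns, the entries of $y$ on $W$ are independent $N(0,|r^\circ|^2)$ variables, and $|r^\circ|\le1$. By (G1) and (G2), with probability $1-O(n^{-2})$,

$$c\,\delta^{7/2}|r^\circ|\le|y|\le C\delta^{1/3}\quad\text{for all }W. \tag{8}$$

For the lower bound, the union over sets of size $m$ costs at most $(\delta^2/2)^m$.

Subtracting the optimality conditions gives $(M+D')v=y$, where $D'$ is diagonal and $D'\ge\bar D/4$. Here we used $x^2+xz+z^2\ge\frac34x^2$. Thus $|Qv|^2\le|\lambda_W||y|$. Also $r^\circ=r+Qv$, so $|y|\le|\bar s_W|+3|Qv|$. Together these give

$$|y|+|Qv|\le C|a_W|. \tag{9}$$

*Parts (a) and (c).* If $\delta\ge1/12$, then Lemma 2(b), (8) and (9) give $|a_W|\ge c$. So fewer than $n/12$ indices have $a_j<c$, which proves the first sentence of (a). The second follows from $a_j=\bar u_j+t\bar u_j^3$ on $J$.

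Let $t\ge\tau$. By (a) and (6), $M+D'\succeq I/A$, so

$$|\lambda_W|\le|v|\le A\delta^{1/3}. \tag{10}$$

Also $|r|\ge|\bar s|/3\ge1/A$. By (8) and (9), $C|a_W|\ge\delta^{7/2}(|r|-C|a_W|)$, whence $|a_W|\ge\delta^{7/2}/A$. Taking $W=\{j:a_j\le x\}$ completes (c).

*Part (b).* Let $t\le1$. Comparison with $\lambda=0$ in (7) and Lemma 2(a) give

$$|\lambda^{J'}|\le Ct^{-1/4}\quad\text{whenever }\delta(J')\ge1/12. \tag{11}$$

In particular $\gamma\le C\sqrt t$.

Let $W$ consist of the $\lceil n/12\rceil$ indices with smallest $|\lambda_j|$, and let $x$ be the largest of these values. Then $\omega\le C(2+x)$ by Lemma 2(a), and $c\le|a_W|\le x+x^3$. So $x\ge c\omega$, which proves the second assertion.

For the tail bound, associate with each $W$ the vector $\tilde\lambda=\lambda^{J\setminus W}$, and put $L=\log(\mathrm e/\delta)$. The unpenalized coordinates of $\tilde\lambda$ include $W$, number at least $n/3$, and have a rotation invariant law. By (G4), with probability $1-O(n^{-2})$,

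$$|\tilde\lambda_W|\le C\sqrt{\delta L}\,|\tilde\lambda|\quad\text{for all }W. \tag{12}$$

Let $K$ exceed a large constant. Let $W$ be the part of $\{j:K\omega<|\lambda_j|\le2K\omega\}$ inside $J$, or the part outside $J$. Then $\delta\le K^{-2}$. It is enough to show $K\le C\sqrt L$ for nonempty $W$, since we can then sum over dyadic multiples of $K$. Outside $J$ this is (12), because $\tilde\lambda=\lambda$.

For $W\subset J$, put $z=\tilde\lambda-\lambda$. Subtract the two optimality conditions and multiply by $z$. Using $(x^3-x'^3)(x-x')\ge(x-x')^4/4$ and Jensen's inequality, we get

$$|Qz|^2+\tfrac t4|z_{J\setminus W}|^4+t\langle\lambda_W^3,\lambda\rangle\le t\langle\lambda_W^3,\tilde\lambda\rangle\le Ct(K\omega)^3\delta\sqrt L\,|\tilde\lambda| .$$

The third term on the left is at least $t(K\omega)^4\delta$. Hence $K\omega\le C\sqrt L|\tilde\lambda|$, and the right side is at most $Ct\delta L^2|\tilde\lambda|^4$. Lemma 2(a) and (11) now give $|z|\le C(\delta L^2)^{1/4}|\tilde\lambda|\le|\tilde\lambda|/2$. Therefore $|\tilde\lambda|\le2\omega$, and $K\le C\sqrt L$.

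*Part (d).* For empty $W$ take $R=1$. Otherwise let $D^\circ=3t\,\mathrm{diag}((\lambda^\circ_J)^2)$, $V=W^c$, and

$$Z=\{j\in V:\ |v_j|+|(Mv)_j|>\delta^{1/4}\ \text{ or }\ a_j<\delta^{1/8}\}.$$

By (10) and (c), $\delta(Z)\le A\delta^{1/24}$. For $j\in J\setminus(W\cup Z)$, one of $|\lambda_j|$ and $t|\lambda_j|^3$ is at least $\delta^{1/8}/2$. Both $\lambda_j$ and $t\lambda_j^3$ change by at most $\delta^{1/4}$ on passing to $\lambda^\circ$. Thus $D_j^\circ=(1+O(\delta^{1/8}))\bar D_j$ on $V\setminus Z$. By (a) and (6), $M+D^\circ\succeq I/A$ once $\delta\le1/A$.

Let $T$ be the inverse of the principal submatrix of $M+D^\circ$ on $V$. Put

$$\Pi=I-Q_VTQ_V^T,\qquad Y=Q_VT(I+D^\circ)_{VV},\qquad R=\mathrm{tr}\,\Pi/n .$$

These depend only on $Q_V$. We have $0\preceq\Pi\preceq I$ and $\|Y\|\le A$. Condition on $Q_V$ and apply (G3) and the Gaussian tail bound on $\frac14$-nets. With probability $1-O(n^{-2})$, for all $W$ and all $Z'\subset V$,

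$$\|Q_W^T\Pi Q_W-RI\|\le C\delta^{1/3},\qquad \|Q_W^TY_{Z'}\|\le C\|Y\|(\delta+\delta(Z'))^{1/3}. \tag{13}$$

The matrix $Q_W^T\Pi Q_W$ is a Schur complement of $M+D^\circ$, so it is at least $I/A$. Hence $R\ge1/A$.

Let $\pi_j^\circ=1/(1+D_j^\circ)$ and $\bar\pi_j=1/(1+\bar D_j)$. Block elimination gives

$$(Me)_W=Q_W^T\Pi Q_We_W+Q_W^TY\big[(I+\bar D)^{-1}(M+\bar D)e+(\pi^\circ-\bar\pi)(Me-e)\big]_V .$$

The entries of $\pi^\circ-\bar\pi$ are $O(\delta^{1/8})$ on $V\setminus Z$ and at most $1$ in size on $Z$. Now (13) with $Z'=Z$ proves (d). ∎

For the rest of this section we work on the event that Lemma 2 and (G5) hold, and that Lemma 3 holds at every $t_k\le n^{100}$. For fixed $\rho$ there are $O(\log n)$ such values, so this event has probability tending to one. The remaining arguments are deterministic.

**Lemma 4:** Let $v=\bar\lambda^k-\bar\lambda^{k-1}$, with $\omega$ and $\gamma$ taken at $t_{k-1}$.

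(a) If $t_{k-1}\le1$ and $\beta\le c$, then $|v|\le C\beta\omega$ and $|Qv|\le C\beta\sqrt\gamma\,\omega$.

(b) If $t_{k-1}\ge\tau$, $\beta\le1/A$, and Lemma 3(a) holds at $t_{k-1}$, then $|v|\le A\beta t_k^{-1/3}$.

**Proof:** Take $\bar u$ and $\bar s$ at $t_{k-1}$. The path equations give $(M+D')v=(\beta/\rho)\bar s$, where $-D'_j$ is a secant slope of $t_k(x^-)^3$. It satisfies

$$D'_j(\bar u_j+|v_j|)\ge\bar s_j. \tag{14}$$

Among any $n/4$ indices, at least $n/12$ have $|v_j|\le3|v|$.

In case (a), Lemma 3(b) gives $|\bar s|\le C\gamma\omega$. With (14) and (6) it also gives

$$\frac{c\gamma|v|^2}{1+|v|/\omega}\le|v|_{M+D'}^2\le C\beta\gamma\omega|v|.$$

Both assertions follow.

In case (b), the same computation with Lemma 3(a) gives $|v|\le1$ and $M+D'\succeq I/A$. Then $\|(M+D')^{-1}D'\|\le A$, and (14) gives $|v|\le A\beta(|\bar u|+|v|)$. Now use (2). ∎

Parts (a) and (c) of Lemma 3 persist for all $t_k>n^{100}$, with slightly changed constants. To see this, note that at the last $t_k\le n^{100}$, part (c) gives $a_j=|\bar\lambda_j-\bar s_j|\ge n^{-3}/A$ for every $j$. By Lemma 4(b) and induction, all later movement of any coordinate of $\bar\lambda$ or $\bar s$ totals at most $An^{-32}$. So signs are kept, and each $a_j$ changes by less than a factor of two.

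### Convergence While the Penalty Is Weak

At first the problem is badly conditioned. The useful feature of this phase is that, by Lemma 2(c), the nearly singular directions cannot concentrate on few coordinates.

**Lemma 5:** If $\beta\le c$ and $t_k\le c$, then

$$|e^k|\le Ct_k^{-1/4}\big(\beta+\exp(-ct_k^{-1/16})+n^{-0.3}\big).$$

**Proof:** Let $K$ be a large absolute constant, and let $\beta$ and $t_k$ be small in terms of $K$. Until $K$ is fixed, constants do not depend on it. At $t=t_k$, put

$$H=H_k=M+3t\,\mathrm{diag}(\min\{\bar u_j,K\omega\}^2),\qquad \varphi_k=\frac{|e^k|_{H}}{\sqrt\gamma\,\omega}.$$

By Lemma 3(b) and (6), $M+\gamma I\preceq CH$.

Suppose that $\varphi_{k-1}\le K^{-10}$, and apply Lemma 1 to step $k$. By Lemma 4(a), $e=\lambda^{k-1}-\bar\lambda^k$ satisfies $|e|\le CK^{-10}\omega$. Partition the indices into

$$G=\{j:|\bar\lambda_j|\le K\omega,\ |e_j|\le\omega/K^2\},\qquad F=\{j:|\bar\lambda_j|>\gamma^{-1/16}\omega\},$$

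and the remaining set $X$. Then $\delta(G^c)\le K^{-6}$.

Let $K\le K'\le\min\{\gamma^{-1/16},n^{1/12}\}$ and $\delta(W)\le K'^{-6}$. Lemma 2(c) with $x=K'^{-3}$ gives, for every $v$,

$$K'^2\gamma|v_W|^2\le (C/K')|v|_H^2. \tag{15}$$

Apply this to $G^c$ and to the sets $\{|\bar\lambda_j|>2^iK\omega\}$, which are empty once $2^iK>n^{1/12}$. Summing gives

$$\langle t\bar\lambda^2,v_X^2\rangle\le(C/K)|v|_H^2. \tag{16}$$

The matrix $M'=M+D_G$ differs from $H$ by a diagonal matrix whose entries are $O(\gamma/K)$ on $G$ and $O(K^2\gamma)$ elsewhere. By (15), the norms defined by $M'$ and $H$ agree within a factor $1+O(1/K)$. The same holds for $H_{k-1}$ and $H_k$. Indeed, by Lemma 4(a), $\omega$ changes by a factor $1+O(\beta)$, and $\bar\lambda$ moves by at most $\omega/K^2$ outside a set of fraction $K^{-6}$.

By (3) and (5),

$$(M+D)e^k=D_{G^c}\big(\tfrac23e-\tfrac13\bar\lambda_F\big)-B_G-\zeta_X-\bar s_F .$$

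We bound the contribution of each term to $|e^k|_{M'}$.

- The map $(M'+D_{G^c})^{-1}D_{G^c}$ does not increase the $M'$-norm, by simultaneous diagonalization. So the first term contributes at most $\frac23|e|_{M'}+|\bar\lambda_F|$.
- On $G$ we have $B_j\le C\gamma|e_j|/K$. Since $M+D\succeq c\gamma I$, the second term contributes at most $(C/K)|e|_H$.
- We have $|\zeta_j|\le t|\bar\lambda_j||e_j|(u_j+|\bar\lambda_j|)$. By (16), $\langle\zeta_X,v\rangle\le CK^{-1/2}|e|_H|v|_{M+D}$ for all $v$. So the third term contributes at most $CK^{-1/2}|e|_H$.
- The last term contributes at most $C\gamma^{-1/2}|\bar s_F|$.

By Lemma 3(b), the two quantities involving $F$ total at most $C\exp(-ct^{-1/16})\sqrt\gamma\,\omega$. Now fix $K$ large and use Lemma 4(a). We obtain

$$\varphi_k\le\tfrac34\varphi_{k-1}+C\beta+C\exp(-ct_k^{-1/16}). \tag{17}$$

At $k=0$ we have $Me^0=-\bar s$. Let $\varsigma\ge n^{-1.1}$ be the least singular value of $Q$. Then $|Qe^0|\le C\gamma\omega/\varsigma$, $|e^0|\le|Qe^0|/\varsigma$ and $\omega\le2/\varsigma$. Since $\sqrt\gamma/\varsigma\le2\sqrt{t_0}/\varsigma^2\le Cn^{-0.3}$, we get $\varphi_0\le Cn^{-0.3}$.

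So (17) keeps $\varphi_k\le K^{-10}$ while $\beta$ and $t_k$ are small. Iterating (17) and using $|e^k|\le C\varphi_k\omega\le C\varphi_kt_k^{-1/4}$ proves the lemma. ∎

### Convergence When the Penalty Is Strong

In this phase individual coordinates may leave the region of quadratic convergence. A coordinate may overshoot zero and then keep the wrong sign for many steps, because its negative part shrinks only by about $2/3$ per step. We show that such coordinates are few, so that Lemma 3(d) lets them recover almost independently of one another.

**Lemma 6:** There is an absolute constant $N$ with the following property. Let $\tau$ be sufficiently small, $\eta=\tau^N$, and $\beta$ sufficiently small in terms of $\tau$. If $|e^k|\le\eta^3$ whenever $\tau\le t_k\le2\tau$, then

$$|e^k|\le E_k:=\eta(\tau/t_k)^{1/4}\quad\text{whenever }t_k\ge\tau .$$

**Proof:** Let $D^k,B^k,\Phi^k$ be the quantities of Lemma 1 for step $k$. Put $\alpha=10^{-4}$ and

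$$d^k=(I+D^k)^{-1}B^k,\qquad \Delta_j^k=|\bar\lambda_j^k-\bar\lambda_j^{k-1}|+|\bar s_j^k-\bar s_j^{k-1}| .$$

We construct by induction sets $W_k$ and numbers $R_k\in[1/A,1]$, with $A$ as in Lemma 3(d), such that the following hold.

- **(I)** $|e^k|\le E_k$.
- **(II)** The vectors $\xi^k=(R_ke^k-Me^k)_{W_k}$ and $o^k=((u^k-\bar u^k)^+)_{W_k}$ satisfy $|\xi^k|\le E_k^{1+2\alpha}$ and $|o^k|\le E_k^{1+\alpha}$.
- **(III)** Outside $W_k$, the vectors $\lambda^k$ and $\bar\lambda^k$ have the same signs, and $|d^{k+1}_{W_k^c}|\le E_k^{5/4}$.

For $\tau\le t_k\le2\tau$, take all indices for $W_k$ and $R_k=1$. By (3), the definition of $\xi^l$ gives the scalar relation

$$(R_l+D_j^l)e_j^l=\xi_j^l-B_j^l\qquad(j\in W_l). \tag{18}$$

Now let $t_k>2\tau$. Put $E=E_k$ and $m=\lceil30\log(1/E)\rceil$. Then $t_k\le E^{-4}$ and $\rho^{-m}\le E^{-62\beta}$. For small $\beta$,

$$t_{k-m}/\tau\ge(t_k/\tau)^{1-16\beta}\eta^{62\beta}\ge1,$$

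so the induction hypothesis covers the steps $k-m,\dots,k-1$.

We write $\lesssim$ for an inequality up to a fixed power of $Am\rho^{-m}$. Only finitely many such powers occur. Choosing $N$ large, then $\tau$ small, then $\beta$ small makes each of them at most $E^{-\alpha/10}$, uniformly in $k$. We also take $\beta\le\eta^{4/3}$. By (2) and Lemma 4(b),

$$E_l\lesssim E,\qquad |\Delta^{l+1}|+\beta|\bar u^l|\lesssim E^{4/3}\qquad(k-m\le l\le k). \tag{19}$$

*Step 1: coordinates stuck on the negative side.* Let $S=\{j:\lambda_j^{k-1}<0<\bar\lambda_j^k\}$. We show that

$$|\bar\lambda^k_S|\lesssim E^{1+2\alpha}. \tag{20}$$

Put $p_j=\sum_{l=k-m}^{k-1}(|\xi_j^l|/R_l+\Delta_j^{l+1})$. Then $|p|\lesssim E^{1+2\alpha}$, so we need only consider $j\in S$ with $\bar\lambda_j^k>4p_j$. Such an index has $\bar\lambda_j^l\ge\frac34\bar\lambda_j^k$ for $k-m\le l<k$.

If $\lambda_j^l<0$ for one of these $l$, then $j\in W_l$ by (III). Equations (4) and (18) give

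$$2t_l(u_j^{l-1})^3=R_l\bar\lambda_j^l+\xi_j^l+(R_l+D_j^l)u_j^l\ge\tfrac12R_l\bar\lambda_j^k+3t_l(u_j^{l-1})^2u_j^l .$$

Hence $\lambda_j^{l-1}<0$ and $u_j^l\le\frac23u_j^{l-1}$. Start at $l=k-1$ and work backward. Since $(2/3)^m\le E^{12}$, we obtain

$$\bar\lambda_j^k\lesssim t_k(u_j^{k-2})^3\lesssim E^{32}|e_j^{k-m}|^3 .$$

This is $\lesssim E^2$ unless $|e_j^{k-m}|>E^{-10}$. The exceptions form a set of fraction at most $E^{20}$. By Lemma 3(c), $\bar\lambda^k$ has norm $\lesssim E^6$ on that set. This proves (20).

*Step 2: proof of (I).* We first show that, for $j\in W_{k-1}$,

$$\Phi_j^k\le\tfrac23D_j^k(o_j^{k-1}+\Delta_j^k)+|\xi_j^{k-1}|+\Delta_j^k. \tag{21}$$

If $u_j^{k-1}\ge\bar u_j^k$, then (4) gives $\Phi_j^k\le\frac23D_j^k(u_j^{k-1}-\bar u_j^k)$, which suffices. Otherwise (4) gives

$$\Phi_j^k\le\bar s_j^k-t_k(u_j^{k-1})^3\le\Delta_j^k+\big[\bar s_j^{k-1}-t_{k-1}(u_j^{k-1})^3\big].$$

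If the bracket is positive, then $e_j^{k-1}>0$. By the inequality in (3), the bracket is then at most $-(Me^{k-1})_j\le\xi_j^{k-1}$. This proves (21).

Combining (4), (III) and (19)–(21), we get $|d^k|\lesssim E^{1+\alpha}$. Next, by Lemma 3(a) and (I) at step $k-1$, at least $n/12$ indices have $t_k(u_j^{k-1})^3\ge s_j^{k-1}\ge1/A$. These indices have $D_j^k\ge1/A$, so $M+D^k\succeq I/A$ by (6). It follows that $\|(M+D^k)^{-1}(I+D^k)\|\le A$. By (3), $|e^k|\lesssim E^{1+\alpha}$, which proves (I).

*Step 3: construction of $W_k$ and proof of (III).* Take $a$ at $t_k$. Let $W_k^c$ consist of the indices with

$$a_j\ge E^{1/5}\quad\text{and}\quad\sum_{l=k-m}^k\big(|e_j^l|+|(Me^l)_j|+\Delta_j^{l+1}\big)\le E^{4/5}.$$

Lemma 3(c) and Markov's inequality give $\delta(W_k)\lesssim E^{1/15}$.

Fix $j\notin W_k$ and omit the subscript. If $\bar\lambda^k>0$, then $\lambda^{k-1}$, $\lambda^k$ and $\bar\lambda^{k+1}$ are positive. So the $j$th entries of $d^{k+1}$ and $(M+\bar D)e^k$ vanish.

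Suppose instead that $\bar\lambda^k<0$. Put $\nu=E^{4/5}/a\le E^{3/5}$ and $\vartheta=\nu+\beta+E^2$. We claim that

$$u^{k-1},\ u^k\ \text{and}\ \bar u^{k+1}\ \text{ all equal }\ (1+O(\vartheta))\,\bar u^k. \tag{22}$$

This is immediate if $\bar u^k\ge a/2$. Otherwise $\bar s^k\ge a/2$. Then $s^l$, $\bar s^l$ and $\bar s^{l+1}$ all equal $(1+O(\nu))\bar s^k$ for $k-m\le l\le k$. Put $w_l=u^l(t_l/\bar s^k)^{1/3}$. The first part of (3) gives $w_l\ge1-C\nu$, and for $l>k-m$,

$$w_l=\tfrac23\rho^{-1/3}w_{l-1}+\frac{s^l/\bar s^k}{3\rho^{-2/3}w_{l-1}^2}.$$

Therefore $(w_l-1)^+\le0.7(w_{l-1}-1)^++C(\nu+\beta)$. Since $u^{k-m}\le\bar u^{k-m}+1$, we have $w_{k-m}\le2+(t_k/\bar s^k)^{1/3}\le E^{-2}$. As $0.7^m\le E^{10}$, (22) follows.

By (3), $(M+\bar D)e^k=-B^k+(\bar D-D^k)e^k$. By (4) and (22), the $j$th entries of this vector and of $B^{k+1}$ are $O(\vartheta^2\bar s^k)$. Dividing them by $1+\bar D_j$ and $1+D_j^{k+1}$ respectively leaves at most

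$$C\vartheta^2\min\{\bar s^k,\bar u^k\}\le C\big(E^{7/5}+(\beta+E^2)\bar u^k\big).$$

Restoring the subscripts and using (19), we obtain

$$|d^{k+1}_{W_k^c}|+\big|\big((I+\bar D)^{-1}(M+\bar D)e^k\big)_{W_k^c}\big|\lesssim E^{4/3}. \tag{23}$$

This proves (III).

*Step 4: proof of (II).* If $t_k>n^{100}$, then $\delta(W_k)<1/n$. So $W_k$ is empty and (II) holds with $R_k=1$. Otherwise take $R_k$ from Lemma 3(d). By (23) and (I),

$$|\xi^k|\lesssim E^{4/3}+E^{1+1/1080},$$

so $|\xi^k|\le E^{1+2\alpha}$.

For $j\in W_k$, (4) and (18) give

$$o_j^k\le\frac{|\xi_j^k|+\Phi_j^k}{R_k+D_j^k}.$$

Bound $\Phi_j^k$ by (21) on $W_{k-1}$, and by $(1+D_j^k)d_j^k$ elsewhere. Using (II) and (III) at step $k-1$, and (19), we get

$$|o^k|\le\tfrac23E_{k-1}^{1+\alpha}+E^{1+1.9\alpha}\le E^{1+\alpha}.$$

The induction is complete. ∎

**Theorem 2:** There are absolute constants $\rho_0<1$ and $C$ with the following property. Let $Q$ have independent $N(0,1/n)$ entries, and let $q$ be any fixed vector with $\|q\|=\sqrt n$. Run the algorithm with $\mu_0=n^5$ and a fixed $\rho\in[\rho_0,1)$. With probability tending to one as $n\to\infty$,

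$$\|\lambda^k-\lambda^*\|+\|Q\lambda^k-Q\lambda^*\|\le C\mu_k^{1/4}\|q\|\quad\text{for all $k$ with }\mu_k\le1 .$$

On this event, for every $\varepsilon\in(0,1)$, the left side is at most $\varepsilon\|q\|$ as soon as

$$k\ge\frac{5\log n+4\log(C/\varepsilon)}{\log(1/\rho)} .$$

**Proof:** Take $N$ from Lemma 6. Since $\exp(-c\tau^{-1/16})$ is eventually smaller than every power of $\tau$, we can choose $\tau$, and then an upper bound on $\beta$, so that Lemma 5 gives $|e^k|\le\tau^{3N}$ for $\tau\le t_k\le2\tau$ and large $n$. We make both small enough for Lemmas 4 and 6. These choices are absolute constants, and hence so is $A$.

Lemma 6 gives $|e^k|\le Ct_k^{-1/4}$ for $t_k\ge\tau$. Lemma 4(b) gives

$$|\bar\lambda^k-\lambda^*|\le\sum_{l>k}A\beta t_l^{-1/3}\le Ct_k^{-1/3}.$$

Add these bounds, and use $\|Q\|\le3$ and $\mu_k=n^5\rho^k$. ∎

## 4 Relation to Computational Results

Theorem 2 proves, for Gaussian cones, the qualitative behavior reported in [2]. One value of $\rho$ serves all large dimensions, and the number of steps grows at most logarithmically with $n$.

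Linear convergence is the most that the quartic penalty can give, on any cone and under any rule for reducing $\mu$. Suppose $q\notin\mathbf K$ and $\lambda^k\to\lambda^*$. Some index has $(M\lambda^*-b)_j>0$ and $\lambda_j^*=0$. Then $s_j^k>0$ for large $k$, and (3) forces $u_j^k>\frac23u_j^{k-1}>0$. So the error is at least a positive multiple of $(2/3)^k$.

The results have the following limits.

- The constant $\rho_0$ from our proof is very close to $1$. We do not justify the settings $\rho=0.4$ and $\mu_0=10^{-2}$ used in the experiments of [2].
- Those experiments used uniformly distributed entries, whereas our proofs use rotation invariance.
- Theorem 2 bounds the distance to the solution. Unlike Theorem 1, it does not assert a small gradient at every iterate.
- For arbitrary cones we have only Theorem 1, and we do not know whether its exponent $1/6$ is best possible.
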